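# Exact quantum limit of linear regression on random states

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown observable is to be learned from $n$ states of dimension $d$, each supplied in $N$ copies and labelled by its expectation value. For Haar-random pure states and a Gaussian target, we determine the smallest mean squared error allowed by quantum mechanics in the limit $n\propto d^2$, $N\propto d$. It equals the error of a classical regression in which each of the $d^2-1$ features carries only its own shot noise, so the incompatibility of the features costs nothing. The result extends to marginals of Haar states on $\mathbb C^d\otimes\mathbb C^k$, with $N\propto kd$. The limit is approached by a dimension-independent number of weak collective measurements that reuse the same copies. For pure states we also find the exact error of the best fixed measurement followed by arbitrary classical processing. With noisy labels, even adaptive learners that measure one example at a time need more examples, by a factor that is unbounded as the limiting ratio $N/d$ decreases.

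## I. Introduction

A classical regression algorithm can consult its feature matrix as often as it likes. When the inputs are quantum states, the features are expectation values of noncommuting observables, and reading one of them disturbs the others. The usual response is to measure every training state in a fixed way and fit a model to the outcomes. It is then unclear how much of the error belongs to the learning problem and how much to that choice.

*Fixed measurements and their instabilities —* Lo Monaco et al. [1] computed the error of least squares and ridge regression on outcome frequencies, with $n$ and $N$ of order $d^2$. They found one error peak caused by the measurement and another caused by the estimator. They asked how measurement, shots and regularization should be optimized together, and what changes with nonlinear readouts, multiple injections or quantum memory. Related analyses also prescribe the features or the estimator [2–5].

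*Exact quantum limit —* We optimize over all measurements and estimators at once, for Haar-random pure inputs and a Gaussian target. The relevant scale is $N\propto d$. Measuring one observable on all $N$ copies of an input gives a number whose squared correlation with the exact feature is $r=N/(N+d)$. Asymptotically, the best quantum learner performs as well as classical ridge regression with this accuracy on *every* feature, and no better. Keeping the training states in quantum memory until the test state arrives gives no further gain.

*Regression on noncommuting features —* The optimal learner never estimates individual training states. It multiplies vectors by the operator-valued feature matrix and its transpose, using weak measurements. In the same regime, any fixed polynomial algorithm built from these operations has the limiting moments it would have on a classical Gaussian matrix.

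*Cost of measuring first —* The best fixed measurement on the $N$ copies replaces $r$ by $r^2$ in the learning curve. With noisy labels, no adaptive strategy that measures the examples in turn closes the gap at high accuracy.

*Earlier work —* Guţă and Kotłowski [6] found the optimal asymptotic risk for classifying two unknown qubit states, and showed that learning can beat state estimation. Their method, local asymptotic normality, keeps the dimension fixed. Exponential separations from measure-first protocols, or from learners without quantum memory, are known for other tasks [7,8]. Ref. [9] relates learners that store their training states to learners that output a classical rule. Reusing copies through gentle measurement appears in shadow tomography and quantum backpropagation [10,11]. We know of no earlier exact curve for this problem, optimized over all measurements, with as many unknown parameters as examples.

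*Analytical approach —* The limiting curve is the classical one of Refs. [12,13]. To attain it, we extend the tree expansions used for message-passing universality [14] to noncommuting entries and measurement back-action. For the converse, we apply the area argument of coding theory and compressed sensing [15,16] to the Holevo information, together with Personick's relaxation of Bayesian estimation [17].

Section II defines the model, and Sections III–V state the results. All proofs are in the Supplemental Material.

## II. Quantum learners and prediction error

### A. States, targets and features

Write $\operatorname{tr}=d^{-1}\operatorname{Tr}$, $A_0=A-(\operatorname{tr}A)I$ and $D=d^2-1$. Fix traceless Hermitian matrices $\eta_1,\dots,\eta_D$ with $\operatorname{tr}\eta_\mu\eta_{\mu'}=\delta_{\mu\mu'}$. We identify $w\in\mathbb R^D$ with the matrix $D^{-1/2}\sum_\mu w_\mu\eta_\mu$. The target $O$ is the matrix of a vector $o\sim\mathcal N(0,I_D)$.

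The input $\rho_i$ is the marginal on $\mathbb C^d$ of a Haar-random unit vector $\psi_i\in\mathbb C^d\otimes\mathbb C^k$. Here $k=k(d)\ge1$ is arbitrary, $k=1$ gives pure states, and we put $L=kd$. The exact features and the labels are
$$
h_i(A)=\sqrt{L+1}\,\operatorname{Tr}(A_0\rho_i),\qquad y_i=h_i(O)+\sigma\xi_i .
$$
The $\xi_i$ are standard normal and $\sigma\ge0$ is fixed. The variables $o,\psi_i,\xi_i$ are independent. The learner receives the $n$ examples $(\rho_i^{\otimes N},y_i)$.

*Feature operators —* Let $A^{(i,j)}$ act on copy $j$ of example $i$, and define
$$
x_i(A)=\kappa\sum_{j=1}^NA_0^{(i,j)},\qquad \kappa^2=\frac{L+1}{N(N+L)},\qquad X_{i\mu}=\frac{x_i(\eta_\mu)}{\sqrt D}.
$$
Averaged over the input, $x_i(\eta_\mu)$ and $h_i(\eta_\mu)$ have unit variance and squared correlation $r_N=N/(N+L)$. The entries in a row of $X$ do not commute.

### B. Learners and errors

A learner outputs a traceless Hermitian matrix $\widehat O$. Its error $\mathbb E\operatorname{tr}(\widehat O-O)^2$ is the mean squared error of the prediction $h(\widehat O)$ on a fresh input. This is the normalized ideal-test error of Ref. [1]. We consider its infimum over three classes.

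- $\mathcal E^{\rm Q}_n$ allows any joint measurement of all $nN$ copies, depending on the labels.
- $\mathcal E^{\rm seq}_n$ allows the examples to be measured in turn, once each. The POVM on the $N$ copies of an example may depend on all labels and earlier outcomes.
- $\mathcal E^{\rm fix}_n$ allows one POVM on $N$ copies, independent of the data and applied to every example, followed by arbitrary classical processing.

The last class includes quantum extreme learning machines with single or multiple injections. We also let $\mathrm{MSE}_{n,M}$ be the least mean squared error for predicting $h(O)$ on a fresh input given in $M$ copies. In this definition the test and training copies may be measured jointly.

*Proportional limit —* Throughout,
$$
d\to\infty,\qquad n/d^2\to\gamma\in(0,\infty),\qquad N/L\to s\in(0,\infty).\tag{1}
$$
Put $r=s/(1+s)$ and $\Delta=1-r+\sigma^2$. For $a>0$, let $\varepsilon(\gamma,a)$ be the unique positive solution of
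$$
\frac1\varepsilon-1=\frac{\gamma a}{1+a\varepsilon}.\tag{2}
$$

## III. The quantum limit

**Theorem 1 (Optimal learning curve).** *For the model of Section II, with any $k(d)\ge1$ and $\sigma\ge0$, the limit (1) gives*
$$
\mathcal E^{\rm Q}_n\longrightarrow\varepsilon_*=\varepsilon(\gamma,r/\Delta).
$$
*Moreover, uniformly in $M\ge1$,*
$$
\mathrm{MSE}_{n,M}=1-\frac{M}{M+L}\,(1-\varepsilon_*)+o(1).
$$
*The second value is approached by first producing a classical $\widehat O$ and then measuring it on the test copies.*

*Number of examples —* With exact labels, $r/\Delta=s$. Reaching error $\varepsilon$ then takes $n=(\gamma_{\rm Q}+o(1))d^2$ examples, where
$$
\gamma_{\rm Q}=(1-\varepsilon)\Big(1+\frac1{s\varepsilon}\Big).\tag{3}
$$
The term $1/(s\varepsilon)$ is the entire cost of having finitely many copies.

## IV. First-order algorithms on noncommuting features

*Two weak queries —* Fix $\delta>0$. A pointer is a continuous variable with $[q,p]=\mathrm i$, prepared in the real centered Gaussian wave function with position variance $\delta^2$. Both queries apply
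$$
U=\exp\Big(-\mathrm i\sum_ig_i\,x_i(W)\Big)=\bigotimes_i\big(e^{-\mathrm i\kappa g_iW_0}\big)^{\otimes N}\tag{4}
$$
and then measure the pointer positions.

- In a *forward query*, $W$ is a chosen Hermitian matrix and $g$ is the momentum vector of $n$ fresh pointers. The output is a vector in $\mathbb R^n$.
- In a *backward query*, $g\in\mathbb R^n$ is chosen and $W$ is the matrix of the momentum vector of $D$ fresh pointers. The output is a vector in $\mathbb R^D$, regarded as a matrix.

All queries act on the same $nN$ copies.

*Polynomial algorithms —* A polynomial algorithm makes a fixed number of queries. Each input $g$ is a fixed real entrywise polynomial in $y$ and the earlier vector outputs. Each input $W$ is a fixed self-adjoint polynomial in the earlier matrix outputs. A *statistic* is either the average over $i$ of an entrywise polynomial in $y$ and the vector outputs, or the normalized trace of a polynomial in $O$ and the matrix outputs.

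*Gaussian model —* For comparison, replace the pairs $(x_i(\eta_\mu),h_i(\eta_\mu))$ by independent pairs of standard normal variables with correlation $\sqrt r$. The queries now return $Xw+\delta G$ and $X^Tg+\delta G$. Here $w$ is the vector of $W_0$, and $G$ is a fresh standard Gaussian vector.

**Theorem 2 (Gaussian equivalence).** *Under the assumptions of Theorem 1, fix $\delta>0$ and a polynomial algorithm. The expectation of any fixed product of statistics is bounded, and differs by $o(1)$ from its value in the Gaussian model.*

*Why copies can be reused —* A backward query returns about $d^2$ numbers, yet rotates each copy through an angle of order $\kappa=O(d^{-1/2})$. This alone does not prove the theorem, because later queries depend on earlier outcomes and could amplify the disturbance. Appendix B shows that they do not.

## V. Cost of measuring the examples separately

**Theorem 3 (Fixed and sequential measurements).** *Take pure inputs, $k=1$, in the limit (1).*

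*(a) For every $\sigma\ge0$,*
$$
\mathcal E^{\rm fix}_n\longrightarrow\varepsilon\Big(\gamma,\frac{r^2}{1-r^2+\sigma^2}\Big).
$$
*The covariant pure-state POVM followed by ridge regression attains this value.*

*(b) For every $\sigma>0$,*
$$
\liminf\mathcal E^{\rm seq}_n\ge\frac1{1+\gamma r^2/\Delta}.
$$

*Size of the gap —* For exact labels, the fixed-measurement counterpart of (3) is
$$
\gamma_{\rm fix}=(1-\varepsilon)\Big(1+\frac{2+1/s}{s\varepsilon}\Big).
$$
The finite-copy cost is therefore multiplied by $2+d/N$. At $\varepsilon=0.1$ and $N=d/10$, the best fixed measurement needs about $1081\,d^2$ examples, while the quantum learner needs about $91\,d^2$.

For noisy labels, a sequential learner needs at least $(r+r^2\varepsilon/\Delta)^{-1}$ times as many examples as the quantum learner. This factor tends to $1+1/s$ as $\varepsilon\to0$, and diverges as $s\to0$.

## VI. Conclusions and perspectives

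For random inputs and a Gaussian target, the quantum limit of linear regression in the regime (1) is set by the shot noise of a single observable. Incompatibility adds a cost when a fixed measurement converts each pure input into a classical record. Weak collective measurements remove that cost.

*Scope —* The results assume ideal operations and a Gaussian prior. They take $d\to\infty$ before varying $s$, so they do not cover fixed $N$. The sequential bound requires $\sigma>0$, and we do not claim that it is tight.

*Beyond linear labels —* Theorem 2 allows polynomial nonlinearities on both sides of the feature matrix, which suggests quantum message passing for classification and for structured targets. Optimality in those problems remains open.

# Supplemental Material

Appendix A collects facts about one example. Appendix B proves Theorem 2 and the upper bound on $\mathcal E^{\rm Q}_n$, and Appendix C completes Theorem 1. Appendices D and E prove Theorem 3. Constants $c,C>0$ do not depend on $d$.

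## A. Conventions and preliminaries

An operator $A$ on $\mathbb C^d$ acts on $\mathbb C^L$ as $A\otimes I_k$. Put $\psi^N=(|\psi\rangle\langle\psi|)^{\otimes N}$. Its average $\tau$ is the maximally mixed state on $\mathrm{Sym}^N(\mathbb C^L)$. We use the Haar formula
$$
\mathbb E\prod_{j=1}^\ell\langle\psi|B_j|\psi\rangle=\frac{\sum_{\pi\in S_\ell}\operatorname{Tr}_\pi(B_1,\dots,B_\ell)}{L(L+1)\cdots(L+\ell-1)},\tag{A1}
$$
where $\operatorname{Tr}_\pi$ is the product of traces along the cycles of $\pi$. The normalized version is $\operatorname{tr}_\pi$, and $\#\pi$ counts cycles. For traceless $A,B$,
$$
\mathbb E\,h(A)h(B)=\operatorname{Tr}[\tau x(A)x(B)]=\operatorname{tr}AB,\qquad \mathbb E[h(A)\psi^N]=\sqrt{r_N}\,x(A)\tau.\tag{A2}
$$
The first two identities follow from (A1). For the last, write the symmetric projector on $N+1$ copies as $(N+1)^{-1}\big(1+\sum_j(j,N{+}1)\big)$ times the one on $N$ copies.

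**Lemma A1 (Mixed moments).** *Let each of $z_1,\dots,z_m$ be $x$ or $h$. For traceless $A_1,\dots,A_m$,*
$$
\mathbb E\operatorname{Tr}[\psi^Nz_1(A_1)\cdots z_m(A_m)]=\sum_\pi c_\pi\operatorname{tr}_\pi(A_1,\dots,A_m),
$$
*where $\pi$ ranges over permutations without fixed points. The coefficients do not depend on the $A_j$, and $|c_\pi|\le Cd^{\#\pi-m/2}$. If $\pi$ is a pairing with $j$ pairs of mixed type, then $c_\pi\to r^{j/2}$.*

*Proof.* Suppose there are $m_x$ factors of type $x$ and $m_h$ of type $h$. Expand each $x$ over the copies, and partition these factors by the copy on which they act. A partition with $b$ blocks occurs $N(N-1)\cdots(N-b+1)$ times. It contributes a product of $b+m_h$ expectation values in $\psi$.

Apply (A1). Each resulting term is some $\operatorname{tr}_\pi$, with coefficient of order
$$
\kappa^{m_x}L^{m_h/2}N^bL^{\#\pi-b-m_h}=O(L^{\#\pi-m/2}).
$$
Terms with a fixed point vanish. For the others $\#\pi\le m/2$, so $L\ge d$ gives the bound.

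For a pairing, the limit factorizes over pairs. An $xx$ pair occupies one copy or two, and contributes $\kappa^2N+\kappa^2N^2/L\to1$. A mixed pair contributes $\kappa N/\sqrt L\to\sqrt r$, and an $hh$ pair contributes $1$. ∎

*Occupation numbers —* Given $O$, let $\varrho_O(y)$ be the operator-valued density of the purified example $(y,\psi^N)$. Diagonalize $O\otimes I_k$, with eigenvalues $\lambda_1,\dots,\lambda_L$. Diagonal phase rotations of $\psi$ preserve $y$. Hence $\varrho_O(y)$ is diagonal in the occupation basis $|\nu\rangle$, where $\nu\in\mathbb N^L$ and $\sum_j\nu_j=N$.

Its diagonal defines a joint law of $(y,\nu)$. Under this law $\nu$ is uniform, and given $\nu$ the weights $|\psi_j|^2$ are Dirichlet with parameters $\alpha_j=1+\nu_j$. Let $x_\nu$ be the eigenvalue of $x(O)$ on $|\nu\rangle$, and let $\mathsf h$ denote differential entropy.

**Lemma A2 (The residual is Gaussian).** *For every $\sigma\ge0$,*
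$$
\mathsf h(y\mid\nu,O)\to\tfrac12\log(2\pi e\Delta),\qquad
\mathbb E\,\mathrm{KL}\big(\mathrm{law}(y\mid\nu,O)\,\|\,\mathcal N(\sqrt{r_N}\,x_\nu,\Delta)\big)\to0 .
$$

*Proof. Weak convergence —* Put
$$
\alpha=N+L,\qquad \bar\lambda=\alpha^{-1}\sum_j\alpha_j\lambda_j,\qquad v=\alpha^{-1}\sum_j\alpha_j(\lambda_j-\bar\lambda)^2.
$$
The conditional mean of $h(O)$ is $\sqrt{L+1}\,\bar\lambda=\sqrt{r_N}\,x_\nu$, and its conditional variance is $v(L+1)/(\alpha+1)$. Applying (A2) to $O$ and to $(O^2)_0$ gives $\bar\lambda\to0$ and $v\to1$ in probability.

Represent the Dirichlet weights by independent Gamma variables $\Gamma_j$ of shape $\alpha_j$. The centered value of $h(O)$ is
$$
\sqrt{L+1}\;\frac{\sum_j(\lambda_j-\bar\lambda)(\Gamma_j-\alpha_j)}{\sum_j\Gamma_j}.
$$
The numerator is a sum of $\alpha$ independent centered exponential variables, with coefficients at most $2\|O\|$ in modulus. Since $\|O\|$ is tight, Lindeberg's theorem applies. The centered conditional law of $y$ therefore tends weakly to $\mathcal N(0,\Delta)$, in probability.

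*Entropy —* This law is log-concave, because all $\alpha_j\ge1$. Log-concave densities that converge weakly to a density also converge almost everywhere, under a common exponential envelope [18]. Their entropies therefore converge.

A log-concave density is bounded by the reciprocal of its standard deviation. Also $v\ge(L/\alpha)\operatorname{tr}O^2$. Each conditional entropy is thus at least $\frac12\log\operatorname{tr}O^2-C$, and $\log\operatorname{tr}O^2\to0$ in $L^1$. Fatou's lemma gives $\liminf\mathsf h(y\mid\nu,O)\ge\frac12\log(2\pi e\Delta)$.

Finally, $\mathbb E(y-\sqrt{r_N}x_\nu)^2=1-r_N+\sigma^2$. The averaged relative entropy is therefore $\frac12\log(2\pi e\Delta)-\mathsf h(y\mid\nu,O)+o(1)$. It is nonnegative, and both claims follow. ∎

## B. Gaussian equivalence for weak queries

### 1. Diagrams

The induction needs moments of the outputs jointly with the disturbed feature operators. At time $t$, call the following objects *admissible*: $O$, $\xi$, the first $t$ outputs, and auxiliary standard Gaussian vectors independent of everything else. Auxiliary vectors in $\mathbb R^D$ are regarded as matrices.

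A *diagram at time $t$* is a finite forest with the following data.

- Every edge joins a *sample vertex* to a *trace vertex* and has type $x$ or $h$. The edges are totally ordered.
- Each sample vertex $v$ carries an entrywise product $f_v$ of admissible vectors in $\mathbb R^n$.
- Each trace vertex carries a cyclic word in admissible matrices, with one slot for each incident edge.

Let $V$ be the number of sample vertices. Assign indices $i_v\in[n]$ to them and indices $\mu_e\in[D]$ to the edges, and put $\eta_{\mu_e}$ in the slot of $e$. The value of the diagram is
$$
D^{-V}\sum_{(i_v),(\mu_e)}\ \prod_vf_v(i_v)\prod_{\text{trace vertices}}\operatorname{tr}(\text{word})\ \prod_e^{\longrightarrow}z_e.\tag{B1}
$$
Here $z_e$ is $x_i(\eta_{\mu_e})$ or $h_i(\eta_{\mu_e})$, according to the type of $e$, and $i$ is the index of its sample endpoint. The expectation of (B1) is taken in the state after $t$ queries, and over all classical variables.

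Diagrams are closed under two substitutions. The vector $Xw$ has entries
$$
x_i(W)=\sum_\mu x_i(\eta_\mu)\operatorname{tr}(\eta_\mu W),\tag{B2}
$$
so inserting it attaches a trace vertex. The same holds for $h_i(O)$, and hence for $y$. The matrix of $X^Tg$ is
$$
D^{-1}\sum_{i,\mu}g_i\,x_i(\eta_\mu)\,\eta_\mu,\tag{B3}
$$
so inserting it attaches a sample vertex. Up to powers of $D/n$, a product of statistics is a fixed linear combination of diagrams. Theorem 2 therefore follows from the next statement.

**Proposition B1.** *At each time $t$, every fixed diagram has bounded expectation, and this expectation differs by $o(1)$ from its value in the Gaussian model.*

### 2. Proof before any query

At $t=0$ the admissible objects are Gaussian and independent of the inputs. The operator norms of the matrices and the individual entries of the vectors have bounded moments of every order. Let the forest have $F$ trace vertices, $E$ edges and $T$ components, so that $E=V+F-T$.

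*Averaging the inputs —* Partition the sample vertices by equality of their indices. A partition with $b$ blocks has $O(d^{2b})$ index assignments. Apply Lemma A1 to each block. This gives a bounded number of terms, each indexed by a fixed-point-free permutation of the edges that preserves the edge set of every block. If it has $c$ cycles, its coefficient is $O(d^{c-E/2})$.

*Summing the basis indices —* Form a ribbon graph whose vertices are the $F$ trace vertices and the $c$ cycles. Each original edge joins its trace vertex to the cycle containing it. Let $K$ be the number of components of this graph. The completeness relation is
$$
\sum_\mu(\eta_\mu)_{jl}(\eta_\mu)_{j'l'}=d\,\delta_{jl'}\delta_{lj'}-\delta_{jl}\delta_{j'l'}.
$$
It either keeps an edge, with factor $d$, or deletes it, with factor $-1$.

Consider a resulting subgraph with $E'$ edges and $K'$ components. By Euler's formula it has at most $2K'-F-c+E'$ boundary components. Each contributes an unnormalized trace of a product of admissible matrices. Including the normalization $d^{-F-c}$, the contribution is at most
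$$
d^{\,2(E'-F-c+K')}
$$
times a product of operator norms. The bracket is the cycle rank of the subgraph, so it is at most $E-F-c+K$.

*Power counting —* The whole term has expectation $O(d^\omega)$, where
$$
\omega=-2V+2b+(c-E/2)+2(E-F-c+K)=2(b+K-T)-c-E/2 .
$$
Build one more graph, whose nodes are the $b$ blocks and the $K$ components. Each cycle gives an edge between its block and its component. The forest maps onto the nodes of this graph and sends edges to edges, so the graph has at most $T$ components. Hence $b+K\le c+T$, and $\omega\le c-E/2$.

Pairings therefore contribute $O(1)$, and all other permutations contribute $O(d^{-1/2})$. In the Gaussian model, Wick's formula gives exactly the pairing terms, with the limiting coefficients of Lemma A1. This proves the case $t=0$.

### 3. Proof of the induction step

Assume the proposition at time $t$, and take a diagram at time $t+1$.

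*Exact back-action —* Put $R_i^u(A)=e^{\mathrm iu\kappa g_iW}Ae^{-\mathrm iu\kappa g_iW}$. Equation (4) gives $U^\dagger x_i(A)U=x_i(R_i^1A)$. Integrating the Heisenberg equation for the pointers gives
$$
U^\dagger q_iU=q_i+x_i(W)\quad\text{(forward)},
$$
$$
U^\dagger q_\mu U=q_\mu+D^{-1/2}\int_0^1\sum_ig_i\,x_i(R_i^u\eta_\mu)\,du\quad\text{(backward)}.
$$
In the diagram, replace the last output by the pointer positions. Place these factors first, in a fixed order, and conjugate every factor by $U$. This expresses the desired expectation in the time-$t$ state and the initial pointer state.

Now replace every $R_i^u$ by $R_i^{\lambda u}$, and call the resulting expectation $\Phi(\lambda)$. We need $\Phi(1)$. At $\lambda=0$ no momenta occur, and the positions are independent $\mathcal N(0,\delta^2)$ variables. Thus $\Phi(0)$ is obtained by replacing the last output with $Xw+\delta G$ or $X^Tg+\delta G$. By (B2) and (B3), it is the expectation of a combination of time-$t$ diagrams. The same replacement is exact in the Gaussian model. It therefore suffices to prove $\Phi(1)-\Phi(0)\to0$.

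*Taylor coefficients —* Conjugation is orthogonal on traceless Hermitian matrices, so
$$
\sum_\mu x_i(R_i^u\eta_\mu)\otimes\eta_\mu=\sum_\mu x_i(\eta_\mu)\otimes R_i^{-u}\eta_\mu .
$$
Each derivative at $\lambda=0$ thus supplies a factor $\kappa$, multiplies a sample vertex by $g$, and inserts $W$ beside a slot. The graph remains a forest. Consequently $\kappa^{-j}\Phi^{(j)}(0)$ is a fixed linear combination of expectations of diagrams that also contain pointer operators. These occur in an order that does not depend on the summation indices.

By Wick's formula, the pointer expectation is a sum over pairings of these occurrences. A pair $a<b$ contributes a Kronecker delta in its indices, times a number $C_{ab}\in\{\delta^2,\,1/(4\delta^2),\,\pm\mathrm i/2\}$. Extend $C$ to a complex symmetric matrix and factor it as $BB^T$. Replace occurrence $a$ by $\sum_bB_{ab}G_b$, with independent standard Gaussian vectors $G_b$. This gives the same sum over pairings, and leaves only time-$t$ diagrams. By induction, $\Phi^{(j)}(0)=O(\kappa^j)$ for each fixed $j$.

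*Remainder —* Work in the momentum representation, where $q=\mathrm i\,\partial_p$. Let $\Lambda$ be $2$ plus the sum of the following norms: the sup norms of $g$ and of the time-$t$ admissible vectors that occur, and the operator norms of $W$ and of the time-$t$ admissible matrices that occur. For even $m$,
$$
\|f\|_\infty^m\le\sum_if_i^m,\qquad\|A\|^m\le d\operatorname{tr}A^m .
$$
The momenta are Gaussian, so the induction hypothesis gives $\mathbb E\Lambda^m\le C_md^2$. The power of $d$ does not depend on $m$.

The expression defining $\Phi$ is a sum of at most $L^C$ products, each with a bounded number of factors. We have $\|x_i(A)\|\le C\sqrt L\|A\|$, the same bound for $|h_i(A)|$, and $\|\eta_\mu\|\le\sqrt d$. All exponentials are unitary, and each $\lambda$-derivative inserts a factor of norm at most $\kappa\Lambda^2$.

The number of $p$-derivatives is fixed by the original diagram. Each acts on an inserted factor, on the Gaussian wave function, or on an exponential through Duhamel's formula. It costs at most a fixed power of $L\Lambda$ and removes no factor $\kappa$. Hence
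$$
\sup_{0\le\lambda\le1}|\Phi^{(J)}(\lambda)|\le C_J\,\kappa^JL^C\,\mathbb E\Lambda^{2J+C}\le C_J'\,L^{C+2-J/2},
$$
with $C$ independent of $J$. For large fixed $J$, Taylor's theorem gives $\Phi(1)-\Phi(0)=O(\kappa)$. This proves Proposition B1 and Theorem 2. ∎

### 4. Ridge regression

For a real polynomial $P$, alternate backward and forward queries to compute the noisy version of $P(X^TX)X^Ty$. Let $\widehat O$ be its matrix. Then $\operatorname{tr}(\widehat O-O)^2$ is a statistic, so its limiting mean can be computed in the Gaussian model.

There, $y=\sqrt rXo+\zeta$. Given $X$, the vector $\zeta$ is uncorrelated with $o$ and has covariance $\Delta I$. The limiting error is
$$
\int\Big[\big(1-\sqrt r\,uP(u)\big)^2+\Delta\,uP(u)^2\Big]\,\mathrm{MP}_\gamma(du)+O_P(\delta^2),
$$
where $\mathrm{MP}_\gamma$ is the compactly supported limiting spectrum of $X^TX$ [19].

Approximate $\sqrt r/(ru+\Delta)$ uniformly by $P$ on this support, and then take $\delta$ small. With $a=r/\Delta$, the error approaches $\int(1+au)^{-1}\mathrm{MP}_\gamma(du)$. The Marchenko–Pastur equation for this integral is (2). Thus, for every $\gamma>0$,
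$$
\limsup\mathcal E^{\rm Q}_n\le\varepsilon(\gamma,r/\Delta).\tag{B4}
$$

## C. Optimality over all measurements

Give the learner the purified registers $\mathsf R_i$, in the states $\psi_i^N$. This can only help. Let $\mathsf B_n$ denote the first $n$ registers together with their labels. Following Personick [17], define
$$
e_n=\inf_\Theta\frac1D\sum_\mu\mathbb E\big\langle(\Theta_\mu-o_\mu)^2\big\rangle .
$$
The $\Theta_\mu$ are label-dependent Hermitian operators on the registers, and need not commute. The sequence $e_n$ is nonincreasing and lies in $[0,1]$. The second-moment operator of a real-valued POVM dominates the square of its first-moment operator. Therefore $e_n\le\mathcal E^{\rm Q}_n$.

**Lemma C1 (Prediction).** *If both training and test copies are purified, the least prediction error is $1-r_M+r_Me_n$, where $r_M=M/(M+L)$. Moreover,*
$$
1-r_M+r_Me_n\le\mathrm{MSE}_{n,M}\le1-r_M+r_M\mathcal E_n^{\rm Q}.
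$$

*Proof.* By the same operator inequality, it suffices to consider the measurement of a Hermitian operator $Y$. Let $x$ denote the feature operators of the $M$ test copies. The test register is in the state $\tau$, independently of $(O,\mathsf B_n)$. The $x(\eta_\mu)$ are orthonormal for this tracial state. Decompose
$$
Y=\sqrt{r_M/D}\sum_\mu x(\eta_\mu)\otimes\Theta_\mu+Y^\perp,
$$
with $Y^\perp$ orthogonal to them in the test factor. By (A2),
$$
\mathbb E\langle(Y-h(O))^2\rangle=1-r_M+\frac{r_M}D\sum_\mu\mathbb E\langle(\Theta_\mu-o_\mu)^2\rangle+\mathbb E\langle(Y^\perp)^2\rangle .
$$
This proves the first assertion and the lower bound. For the upper bound, measure $\sqrt{r_M}\,x(\widehat O)$, which needs no purification. ∎

**Lemma C2 (Information in one more example).** *Let $\chi_n=I(O;\mathsf B_n)$ be the Holevo information, and put $a=r/\Delta$. Uniformly in $n\ge0$,*
$$
\chi_{n+1}-\chi_n\le\tfrac12\log(1+ae_n)+o(1).
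$$

*Proof.* For an operator-valued density, use the entropy $S(\varrho)=-\int\operatorname{Tr}\varrho\log\varrho$. The examples are independent given $O$, and $\varrho_O$ is diagonal in the occupation basis. Hence
$$
\chi_n=S(\mathsf B_n)-n\big[S(\tau)+\mathsf h(y\mid\nu,O)\big].
$$
These quantities are finite, by Lemma A2, concavity, and the finite variance of the labels.

The register $\mathsf R_{n+1}$ is independent of $\mathsf B_n$, so
$$
\chi_{n+1}-\chi_n=S(y_{n+1}\mid\mathsf R_{n+1}\mathsf B_n)-\mathsf h(y\mid\nu,O).
$$
By Lemma C1, a measurement of $\mathsf R_{n+1}\mathsf B_n$ predicts $y_{n+1}$ with mean squared error arbitrarily close to $v=1-r_N+\sigma^2+r_Ne_n$. Measuring the conditioning system cannot decrease conditional entropy. The first term is therefore at most $\frac12\log(2\pi ev)$. Lemma A2 evaluates the second, which does not depend on $n$. ∎

**Proof of Theorem 1.** Write $\varepsilon(t)=\varepsilon(t,a)$.

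*Total information —* Holevo's bound and the Gaussian maximum-entropy inequality give $\chi_n\ge\frac D2\log(1/\mathcal E^{\rm Q}_n)$. By (B4), for every $\Gamma>0$,
$$
\liminf\frac2D\chi_{\lfloor\Gamma D\rfloor}\ge-\log\varepsilon(\Gamma).\tag{C1}
$$

*Area under the curve —* With $\varepsilon=\varepsilon(\Gamma)$,
$$
\int_0^\Gamma\log(1+a\varepsilon(t))\,dt=\Gamma\log(1+a\varepsilon)-\log\varepsilon+\varepsilon-1\le-\log\varepsilon+a\varepsilon.\tag{C2}
$$
For the equality, both sides vanish at $\Gamma=0$, and their derivatives agree by (2). The inequality uses $\Gamma\log(1+a\varepsilon)\le\Gamma a\varepsilon=(1-\varepsilon)(1+a\varepsilon)$.

*No learner can lie below the curve —* Suppose $e_n\le\varepsilon(\gamma)-2\beta$ along a subsequence, for some $\beta>0$. Since $e_n$ is monotone and $\varepsilon$ is continuous, there is $\gamma'>\gamma$ such that
$$
\limsup e_{\lfloor tD\rfloor}\le\varepsilon(t)-\beta\qquad(\gamma<t<\gamma')
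$$
along that subsequence. For all other $t$, (B4) gives the same bound without $\beta$.

Sum Lemma C2 and apply Fatou's lemma. For every $\Gamma>\gamma'$,
$$
\limsup\frac2D\chi_{\lfloor\Gamma D\rfloor}\le\int_0^\Gamma\log(1+a\varepsilon(t))\,dt-c,
$$
where $c>0$ does not depend on $\Gamma$. Equations (C1) and (C2) force $c\le a\varepsilon(\Gamma)$, which fails for large $\Gamma$.

Hence $\liminf e_n\ge\varepsilon(\gamma)$. Together with $e_n\le\mathcal E^{\rm Q}_n$, (B4) and Lemma C1, this proves the theorem. ∎

## D. The best fixed measurement

From now on $k=1$. Put $\hat h=D^{-1/2}(h(\eta_\mu))_\mu$, so that $|\hat h|=1$ and $y=\hat h\cdot o+\sigma\xi$. By (A1),
$$
\mathbb E\,\hat h\hat h^T=I/D,\qquad\mathbb E(w\cdot\hat h)^4\le C|w|^4/D^2.\tag{D1}
$$
Let $z$ be the outcome of a fixed POVM. Let $m$ and $\Sigma$ be the conditional mean and covariance of $\hat h$ given $z$. By (A2), $m$ is $r_N$ times the feature vector of the one-copy marginal of the normalized effect on the symmetric subspace. Thus $|m|\le r_N$. We first prove the lower bound, for an arbitrary sequence of POVMs.

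*Removing posterior correlations —* We use the pinning idea of Ref. [20], implemented with extra copies. Measure an additional copy with the POVM $d|\phi\rangle\langle\phi|\,d\phi$. Given $\psi$, the outcome density relative to Haar measure is $1+(d-1)\hat h_\phi\cdot\hat h$.

The posterior mean changes by $\zeta/p$, where $\zeta=(d-1)\Sigma\hat h_\phi$ and $p$ is the predictive density of $\phi$. Its mean squared change is
$$
\mathbb E_{\rm Haar}\frac{|\zeta|^2}p\ge(\mathbb E_{\rm Haar}|\zeta|)^2\ge\frac{(\mathbb E_{\rm Haar}|\zeta|^2)^3}{\mathbb E_{\rm Haar}|\zeta|^4}\ge c\operatorname{Tr}\Sigma^2,
$$
by Cauchy–Schwarz, Hölder and (D1). Over successive extra copies these martingale variances sum to at most one. Some deterministic number $j\le\sqrt d$ of extra copies therefore gives $\mathbb E\operatorname{Tr}\Sigma^2\le C/\sqrt d$.

The extra copies only help the learner, and do not change $s$. We may thus assume
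$$
\mathbb E\operatorname{Tr}\Sigma^2\to0.\tag{D2}
$$

*Gaussian labels —* Put $v=1-|m|^2+\sigma^2$, which is bounded away from zero. Let $p$ now be the density of $y$ given $(z,o)$, and let $p_G$ be the density of $\mathcal N(m\cdot o,v)$. We claim that
$$
\mathbb E\,\mathrm{KL}(p\,\|\,p_G)\to0.\tag{D3}
$$

Let $u,u'$ be independent copies of $\hat h-m$, conditional on $z$. We have $|u|^2=1-|m|^2-2m\cdot u$. By (D2), both $m\cdot u$ and $u\cdot u'$ tend to zero in $L^2$. Following Diaconis and Freedman [21], expand the square below and average over the Gaussian $o$. For each $t$ this gives
$$
\mathbb E\Big|\mathbb E[e^{\mathrm it\,u\cdot o}\mid z,o]-e^{-t^2(1-|m|^2)/2}\Big|^2\to0 .
$$
So the characteristic functions of $p$ and $p_G$ are close.

Since $\varrho_O(y)$ is diagonal, the joint law of $(y,z)$ arises by drawing $(y,\nu)$ and then measuring $|\nu\rangle$. Let $p'$ be the density of $\sqrt{r_N}x_\nu+\sqrt\Delta\,G$ given $(z,o)$, with $G$ independent and standard normal. Lemma A2 and data processing give $\mathbb E\,\mathrm{KL}(p\|p')\to0$.

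By Pinsker's inequality, the characteristic functions of $p'$ and $p_G$ are also close. Both are bounded by $e^{-ct^2}$, so Fourier inversion gives $\mathbb E\|p'-p_G\|_\infty\to0$. It follows that $\log(p'/p_G)(y)\to0$ in probability. This variable is at most $C+C(y-m\cdot o)^2$, which is uniformly integrable. Hence
$$
\mathbb E\,\mathrm{KL}(p\|p_G)=\mathbb E\,\mathrm{KL}(p\|p')+\mathbb E\log(p'/p_G)(y)\le o(1),
$$
proving (D3).

*Transferring the error —* Consider the auxiliary model with the same law of $(o,z_1,\dots,z_n)$ and labels drawn from $p_G$. Its posterior is Gaussian, with covariance
$$
Q=\Big(I+\sum_ib_ib_i^T\Big)^{-1},\qquad b_i=m_i/\sqrt{v_i}.
$$
Fix $\beta>0$ and any estimator $\hat o$. In the auxiliary model, the event $|\hat o-o|^2\le\operatorname{Tr}Q-\beta D$ has probability at most $e^{-\beta^2D/4}$. This follows from Anderson's inequality and the lower-tail bound for Gaussian quadratic forms [22], since $Q\preceq I$.

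By (D3), the relative entropy of the true model from the auxiliary one is $o(D)$. The true probability of the event is therefore at most $(o(D)+\log2)/(\beta^2D/4)\to0$. Thus every learner has error at least $D^{-1}\mathbb E\operatorname{Tr}Q-o(1)$.

*The isotropic design is best —* Put $a_1=r^2/(1-r^2+\sigma^2)$. The $b_i$ are i.i.d., with $|b_i|^2\le a_1+o(1)$. By Jensen's inequality they satisfy the fourth-moment bound in (D1).

Let $Q_1$ omit $b=b_1$, and define
$$
\bar Q=\mathbb EQ_1,\qquad t=b^TQ_1b,\qquad\bar t=b^T\bar Qb,\qquad S=n\,\mathbb E\frac{bb^T}{1+\bar t}.
$$
Omitting another vector $b_j$ changes $t$ by at most $(b^TQ_{1j}b_j)^2$, where $Q_{1j}$ omits both. The Efron–Stein inequality gives $\mathbb E(t-\bar t)^2\le Cn/D^2$. Sherman–Morrison then yields
$$
I=\mathbb EQ+n\,\mathbb E\frac{Q_1bb^T}{1+t}=\bar Q(I+S)+R,\tag{D4}
$$
where $R$ has trace norm $o(D)$.

Write $e=\operatorname{Tr}\bar Q/D$. The trace of the first equality gives $\gamma\,\mathbb E(1+\bar t)^{-1}=\gamma-1+e+o(1)$. The second equality and Jensen's inequality give
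$$
e=D^{-1}\operatorname{Tr}(I+S)^{-1}+o(1)\ge\frac1{1+\operatorname{Tr}S/D}+o(1)\ge\frac1{1+a_1(\gamma-1+e)}+o(1).\tag{D5}
$$
Every limit point of $e$ is nonnegative and satisfies $e[1+a_1(\gamma-1+e)]\ge1$. By (2), it is at least $\varepsilon(\gamma,a_1)$.

*Attainment —* Use the POVM on the symmetric subspace with effects proportional to $\phi^N\,d\phi$. Its outcome $\phi$ is Haar distributed, and $m=r_N\hat h_\phi$. Given the outcomes, the residuals $y_i-m_i\cdot o$ have variance $v$ and are uncorrelated with each other and with $o$. The best linear estimator, which is ridge regression, thus has error exactly $D^{-1}\mathbb E\operatorname{Tr}Q$.

Here $|b|^2\to a_1$, and $S$ is a multiple of the identity by unitary invariance. Both inequalities in (D5) are asymptotic equalities. This proves Theorem 3(a). ∎

## E. Sequential measurements

The proof bounds the trace of the Fisher information, in the spirit of Gill and Massar [23]. For a nonzero effect $E$ on $\mathrm{Sym}^N(\mathbb C^d)$, let $\pi_E$ be the law of $\psi$ with density proportional to $\operatorname{Tr}(E\psi^N)$.

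**Lemma E1.** *Fix $K$. Uniformly over effects $E$, probability measures $\pi'\le K\pi_E$ and unit vectors $w$,*
$$
\mathbb E_{\pi'}(w\cdot\hat h)^2\le r^2+o(1).
$$

*Proof.* Write $w\cdot\hat h=\langle\psi|A|\psi\rangle$, where $\operatorname{Tr}A=0$ and $\operatorname{Tr}A^2=d/(d-1)$. We use the standard coherent-state identity [24]. It states that $\mathbb E_{\pi_E}\langle\psi|A|\psi\rangle^\ell$ is the expectation, in $E/\operatorname{Tr}E$, of the antinormally ordered power $(\sum_{jl}A_{jl}a_j^\dagger a_l)^\ell$, divided by $(N+d)\cdots(N+d+\ell-1)$.

Pass to normal order. The term without contractions is at most $N^\ell\|A\|^\ell$. Every other term acts on fewer than $\ell$ particles, and involves only bounded powers of $A$ and bounded traces $\operatorname{Tr}A^j$. It is therefore $O(N^{\ell-1})$.

For fixed even $\ell$ this gives $\mathbb E_{\pi_E}(w\cdot\hat h)^\ell\le r^\ell+o(1)$. By Jensen's inequality, $\mathbb E_{\pi'}(w\cdot\hat h)^2\le K^{2/\ell}r^2+o(1)$. Now let $\ell$ grow. ∎

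**Lemma E2.** *Let $\sigma>0$, and measure one example with any label-dependent POVM. The score $\mathsf s=\nabla_o\log p(y,z\mid o)$ satisfies $\mathbb E|\mathsf s|^2\le r^2/\Delta+o(1)$, uniformly in the POVM. The bound also holds for a POVM that depends on $o$, provided it is held fixed in the derivative.*

*Proof. Integration by parts —* Put $q(\psi)=\operatorname{Tr}(E_z\psi^N)$, and let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. Then $p(y,z\mid o)=\mathbb E_\psi[\varphi(y-h(O))q]$. Direct differentiation gives
$$
\mathsf s=\sigma^{-1}\mathbb E[\hat h\,\xi\mid y,z,o].\tag{E1}
$$

For a sharper representation, put $f=\langle\psi|O|\psi\rangle$ and $v=\langle\psi|O^2|\psi\rangle-f^2$. On the unit sphere, $\nabla f=2(O-f)\psi$ and $\operatorname{div}\nabla f=-4d\,f$. Define
$$
\beta=\frac{1-r}{\Delta},\qquad Z=\frac{\beta\,\nabla f}{4\sqrt{d+1}}.
$$
Then $Z\cdot\nabla h(O)=\beta v$, so $-\varphi'=Z\cdot\nabla\varphi-(1-\beta v)\varphi'$. Integrating the first term by parts on the sphere gives
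$$
\mathsf s=\mathbb E[\hat h\,J-Z\cdot\nabla\hat h\mid y,z,o],\qquad
J=\frac{(1-\beta v)\xi}\sigma+\frac{\beta d}{d+1}h(O)-Z\cdot\nabla\log q.\tag{E2}
$$

*Second moment —* The term $Z\cdot\nabla\hat h$ has norm $O(\|O\|/\sqrt d)$ and is negligible. Given $(\psi,\xi,o)$, the last term of $J$ has mean zero, because the effects sum to the identity. By Cauchy–Schwarz, its second moment is at most four times the squared norm of the derivative of $|\psi\rangle^{\otimes N}$ along $Z$. This equals
$$
4N|Z|^2=\beta^2vN/(d+1).
$$
Since $v\to1$ in $L^2$,
$$
\mathbb EJ^2\le\frac{(1-\beta)^2}{\sigma^2}+\beta^2(1+s)+o(1)=\frac1\Delta+o(1).
$$

*Typical outcomes —* Call $(y,z,o)$ good if $\mathbb E_{\pi_{E_z}}\varphi(y-h(O))\ge1/K$. The complementary event has probability at most $\mathbb P(|y|>\sqrt K)+2/\sqrt K$, whatever the POVM. By (E1), its contribution to $\mathbb E|\mathsf s|^2$ tends to zero uniformly as $K\to\infty$.

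On the good event, the posterior of $\psi$ is at most $K\|\varphi\|_\infty\pi_{E_z}$. Lemma E1 and Cauchy–Schwarz give
$$
\big|\mathbb E[\hat hJ\mid y,z,o]\big|^2\le(r^2+o(1))\,\mathbb E[J^2\mid y,z,o].
$$
Insert this in (E2), and let $d\to\infty$ and then $K\to\infty$. ∎

**Proof of Theorem 3(b).** The total score is $\mathsf S=\sum_i\mathsf s_i$, where $\mathsf s_i$ uses the effect actually applied to example $i$. Split each $\mathsf s_i$ into the score of the label and the conditional score of the outcome. Given $o$, the label scores are independent and centered. The outcome scores are martingale differences given all labels. Hence $\mathbb E|\mathsf S|^2=\sum_i\mathbb E|\mathsf s_i|^2$.

Generate the earlier outcomes from independent random seeds. Conditional on $o$, the other labels and these seeds, the POVM for example $i$ is a function of $y_i$. Lemma E2 gives $\mathbb E|\mathsf S|^2\le n(r^2/\Delta+o(1))$.

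We conclude with the van Trees argument [25]. Integration by parts in $o$ gives $\mathbb E[(\hat o-o)\cdot(\mathsf S-o)]=D$. By Cauchy–Schwarz,
$$
\frac1D\mathbb E|\hat o-o|^2\ge\frac D{D+\mathbb E|\mathsf S|^2}\ge\frac1{1+\gamma r^2/\Delta}-o(1).\qquad∎
$$

## References

1. G. Lo Monaco, S. Lorenzo, A. Ferraro, M. Paternostro, G. M. Palma, and L. Innocenti, *Triple descent in quantum linear regression*, arXiv:2611.00272.
2. G. Lo Monaco et al., *Who can sample forever? Shot noise effects in quantum linear regression*, arXiv:2610.12015.
3. A. Romancino et al., *How to train quantum models with a single shot per state*, arXiv:2611.35093.
4. S. Meyer, E. Yilmaz, A. Lucchi, F. Tacchino, and F. Scala, *Shaping double descent in quantum extreme learning through model design*, arXiv:2610.06581.
5. K. Kamisoyama, L. Nagano, and K. Terashi, *Double descent in quantum kernel ridge regression*, arXiv:2604.17202.
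6. M. Guţă and W. Kotłowski, *Quantum learning: optimal classification of qubit states*, arXiv:1004.2468.
7. C. Gyurik, R. Molteni, and V. Dunjko, *Limitations of measure-first protocols in quantum machine learning*, arXiv:2311.12618.
8. S. Chen, J. Cotler, H.-Y. Huang, and J. Li, *Exponential separations between learning with and without quantum memory*, arXiv:2111.05881.
9. A. Monràs, G. Sentís, and P. Wittek, Phys. Rev. Lett. **118**, 190503 (2017).
10. S. Aaronson and G. N. Rothblum, *Gentle measurement of quantum states and differential privacy*, STOC (2019).
11. A. Abbas et al., *On quantum backpropagation, information reuse, and cheating measurement collapse*, NeurIPS (2023).
12. D. Tse and S. Hanly, IEEE Trans. Inf. Theory **45**, 641 (1999).
13. S. Verdú and S. Shamai, IEEE Trans. Inf. Theory **45**, 622 (1999).
14. M. Bayati, M. Lelarge, and A. Montanari, Ann. Appl. Probab. **25**, 753 (2015).
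15. C. Méasson, A. Montanari, and R. Urbanke, IEEE Trans. Inf. Theory **54**, 5277 (2008).
16. G. Reeves and H. D. Pfister, IEEE Trans. Inf. Theory **65**, 2252 (2019).
17. S. D. Personick, IEEE Trans. Inf. Theory **17**, 240 (1971).
18. M. Cule and R. Samworth, Electron. J. Stat. **4**, 254 (2010).
19. V. A. Marchenko and L. A. Pastur, Math. USSR-Sb. **1**, 457 (1967).
20. A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008).
21. P. Diaconis and D. Freedman, Ann. Stat. **12**, 793 (1984).
22. B. Laurent and P. Massart, Ann. Stat. **28**, 1302 (2000).
23. R. D. Gill and S. Massar, Phys. Rev. A **61**, 042312 (2000).
24. M. Lewin, P. T. Nam, and N. Rougerie, *Remarks on the quantum de Finetti theorem for bosonic systems*, Appl. Math. Res. Express (2015).
25. R. D. Gill and B. Y. Levit, Bernoulli **1**, 59 (1995).
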